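# Critical Behavior of the Homotopy Algorithm at the Phase Transition in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy algorithm solves Basis Pursuit by following the minimizer of $\frac12\|\mathbf y-\mathbf H\mathbf x\|_2^2+\vartheta\|\mathbf x\|_1$ from $\vartheta=\infty$ to $\vartheta=0$, one change of support at a time. We ask whether its number of steps $T$ is singular at the Donoho–Tanner transition, and with what exponent. For an $M\times N$ Gaussian matrix and noiseless measurements, we express $\mathbb E\,T$ exactly, at finite size, through independent single variable problems. We then prove that $\mathbb E\,T/N$ converges to an explicit function $\mathcal T(\alpha)$ whenever $M/N\to\alpha\in(0,1)$. This function has a local maximum exactly on the critical line, where it forms a cusp: $\mathcal T(\alpha_c)-\mathcal T(\alpha)\sim C_\pm|\alpha-\alpha_c|^{1/4}$. If the nonzero entries have density of order $|x|^\gamma$ near the origin, the exponents of the reconstruction error depend on $\gamma$, but the exponent $1/4$ does not. As $\alpha\to0$, the number of steps per measurement tends to a universal constant, $1.6557\ldots$

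## 1 Introduction

A sparse vector can be recovered from fewer linear measurements than unknowns by minimizing the $\ell_1$ norm. For Gaussian measurements, and a fraction $\rho$ of nonzero entries, recovery succeeds when the sampling ratio $\alpha$ exceeds a sharp threshold $\alpha_c(\rho)$ [2,3]. The mean-field equations for the penalized problem have been proved in [4,5].

Ramezanali, Mitra and Sengupta [1] studied this threshold as a continuous phase transition and derived its critical exponents. If the nonzero entries have density of order $|x|^\gamma$ near zero, they find that the mean squared error grows like $(\alpha_c-\alpha)^{2/(1+\gamma)}$. Their exponents describe the output of the optimization. It is natural to ask whether the work needed to compute that output has a critical exponent too.

The homotopy algorithm [6,7] makes this question precise. It has no step size or stopping tolerance, and its number of steps is the number of knots of the Lasso path. This number can be exponential in the worst case [8]. Rosset and Zhu [9] argued heuristically that it is typically linear. Donoho and Tsaig [10] showed that sufficiently sparse signals need only one step per nonzero entry, and explored other regimes numerically. Polynomial bounds for randomly perturbed designs are due to Li and Singer [11] and to Sharma [12], who applies Rice's formula to one column at a time. We know of no earlier determination of the leading constant in the proportional regime, or of its behavior at $\alpha_c$.

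In this paper we obtain both. The problem is delicate because the singularity comes from the very end of the path, $\vartheta\to0$. Moreover, the mean-field equations give only the net change in the size of the support, whereas the running time counts additions and removals separately.

We count steps as zeros of a Gaussian field. Counting pivots by integral geometry goes back to Borgwardt [13]. Kac–Rice formulas have been applied to empirical risks, on the exponential scale, in [14,15], and we use a lifting to primal and dual variables like that of [15]. The insertion of a Gaussian radial variable is in the spirit of the conic Steiner formula [16]. Here these ideas give an identity with no error term, which lets us follow the path to its end.

## 2 Notation and Paper Outline

Matrices and vectors are in boldface, and $\|\cdot\|$ is the Euclidean norm. As in [1], $\phi$ is the standard normal density and $\Phi(\tau)=\int_\tau^\infty\phi$ is its upper tail. The variables $Z,Z',Z_j$ are independent standard normals. We write $\lesssim$ for an inequality up to a constant and $\asymp$ for a two-sided one. The Gamma density is
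$$\Pi_n(L)=\frac{L^{n-1}e^{-L}}{(n-1)!}\qquad(n\ge1,\ L>0),$$
and $\Pi_n(L)=0$ for other $n$ or $L$.

Section 3 states the finite-size identity. Section 4 derives the thermodynamic limit, Section 5 finds the critical exponent, and Section 6 summarizes. Appendix A proves the identity, and Appendix B proves the estimates needed to pass to the limit.

## 3 Problem Formulation and Methods

Let $\mathbf H\in\mathbb R^{M\times N}$ have iid $\mathcal N(0,1/M)$ entries, and let $\mathbf y=\mathbf H\mathbf x_0$. The entries of $\mathbf x_0$ are iid copies of $X\sim(1-\rho)\delta_0+\rho\pi_0$, independent of $\mathbf H$, with $0<\rho<1$. We assume that $\pi_0$ has finite moments of all orders and that
$$\pi_0([-t,t])\lesssim t^\kappa\quad\text{for some }\kappa>0.\tag{1}$$
This covers Gaussian entries, power laws at the origin, and distributions with a gap.

Almost surely,
$$\hat{\mathbf x}(\vartheta)=\operatorname*{argmin}_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf H\mathbf x\|^2+\vartheta\|\mathbf x\|_1$$
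is unique for every $\vartheta>0$, and is continuous and piecewise linear in $\vartheta$ [17]. Let $T$ be the number of values $\vartheta>0$ at which its support changes.

The single variable problem has a noise level $s>0$ (the $\sigma_\xi$ of [1]) and a relative threshold $\tau>0$. Put
$$m=X/s,\qquad \xi=m+Z,\qquad w=\max(-\tau,\min(\tau,\xi)),\qquad h=Z-w.\tag{2}$$
Then $sh$ is the error made by soft thresholding $X+sZ$ at $s\tau$. Call the variable *active* if $|\xi|>\tau$. An inactive variable has $h=-m$. In all cases,
$$\min(|m|,\tau-|Z|)\le|h|\le\min\{|Z|+\tau,\ \max(|Z|,|m|)\}.\tag{3}$$

Now fix an index $a$ and a sign $\pm$. For $j\ne a$, build $(m_j,\xi_j,w_j,h_j)$ from $(x_{0j},Z_j)$ by (2). *Pin* the remaining variable at the threshold: set $m_a=x_{0a}/s$, $w_a=\pm\tau$, $h_a=-m_a$, and count it as inactive. Table 1 defines four sums over these $N$ variables, and the corresponding means for one unpinned variable.

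**Table 1.** Sums and their single variable means.

| Sum | Mean |
|---|---|
| $k=$ number of active variables | $\hat\rho=\mathbb P(\text{active})$ |
| $L=-\sum_j h_jw_j$ | $\ell=-\mathbb E\,hw$ |
| $B=\sum_{j\text{ inactive}}h_j^2$ | $b=\mathbb E[h^2;\text{inactive}]$ |
| $P=-\sum_{j\text{ active}}h_jw_j$ | $p=-\mathbb E[hw;\text{active}]$ |

Set $n=M-k$. When $n\ge1$, let $Y\sim\chi^2_n$ be independent of $Z'$, and define
$$W=\frac1n\,\mathbb E_{Y,Z'}\Big|Y(w_aB+m_aP)+Z'\sqrt{Y(B-m_a^2)(k\tau^2B+P^2)}\Big|.\tag{4}$$

**Proposition 1 (Exact Single Variable Representation).** *For all $M,N$ and every fixed $\mathbf x_0$,*
$$\mathbb E\,T=2\sum_{a=1}^N\sum_\pm\int_0^\infty\!\!\int_0^\infty\mathbb E\big[\phi(\tau\mp m_a)\,\Pi_n(L)\,W\big]\,\frac{ds}{s}\frac{d\tau}{\tau}.\tag{5}$$
*For each $\tau$, the integral over $s$ is unchanged if the factor*
$$\frac{\mathbf 1\{M\le\|\mathbf h\|^2\le M+\sqrt M\}}{\mathbb P(M\le\chi^2_{M+1}\le M+\sqrt M)}\tag{6}$$
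*is inserted in the expectation.*

The proof is in Appendix A.

## 4 Main Result

### 4.1 A Single Measurement

We first check (5) in a case where the answer is known. If $M=1$ and $\mathbf x_0\neq0$, the largest column enters and nothing else happens, so $T=1$.

In (5), only $k=0$ contributes. Then $\mathbf h=-\mathbf m$ and $W=\tau\|\mathbf m\|^2$, and
$$e^{-L}\prod_j\phi(w_j-m_j)=e^{-\|\mathbf m\|^2/2}\prod_j\phi(w_j).$$
The integral $\int\|\mathbf m\|^2e^{-\|\mathbf m\|^2/2}\,ds/s$ equals one. What remains is twice the probability that a standard Gaussian vector $\mathbf w$ satisfies $\langle\mathbf x_0,\mathbf w\rangle>0$, decomposed according to its largest coordinate. This gives $\mathbb E\,T=1$.

### 4.2 Basis Pursuit: The Number of Steps

Define
$$A(s,\tau)=\mathbb E\,h^2,\qquad f=\sum_\pm\mathbb E\,\phi(\tau\mp m),\qquad g=\sum_\pm\mathbb E[\pm m\,\phi(\tau\mp m)],$$
and let $\bar b(s)=\min(s^\kappa,s^{-2})$. The noiseless mean-field equations of [1] read $A=\alpha$ and $\vartheta=s\tau(1-\hat\rho/\alpha)$.

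**Lemma 2.**

(i) *We have $s\partial_sA=-2b$, $\ \tau\partial_\tau A=2p$, $\ \ell=A-\hat\rho$, and $0\le\ell-p\le b$.*

(ii) *Along a level curve of $A$, we have $d\ln s/d\ln\tau=p/b$, and*
$$D:=-\frac{d\hat\rho}{d\ln\tau}=\tau f+\frac{gp}{b}$$
*lies between $\tau f$ and $\tau^2\hat\rho$.*

(iii) *We have $b+\mathbb E[m^2\phi(\tau\mp m)]\lesssim(1+\tau)^{2+\kappa}\,\bar b(s)$.*

*Proof.* The derivatives of $A$ follow from $s\partial_sh=-h\mathbf 1_{\rm inactive}$ and $\tau\partial_\tau h=-w\mathbf 1_{\rm active}$. Gaussian integration by parts gives $\mathbb E\,hZ=\hat\rho$, hence $\ell=A-\hat\rho$. Direct integration gives
$$p=\tau^2\hat\rho-\tau f,\qquad \ell-p=\mathbb E\Big[m\int_{-\tau}^\tau w\,\phi(w-m)\,dw\Big]=b-g.$$
By symmetry, the middle expression in the second identity and $g$ are both nonnegative. This proves (i), and also $0\le g/b\le1$.

Since $\partial_\tau\hat\rho=-f$ and $s\partial_s\hat\rho=-g$, we obtain the formula for $D$. It can be rewritten as $D=(1-g/b)\,\tau f+(g/b)\,\tau^2\hat\rho$, which proves (ii).

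Both terms in (iii) are at most a constant times $\mathbb E[m^2;|m|\le\tau+2|Z|]$. Bound this using (1), or by $\mathbb E X^2/s^2$. ∎

The monotonicity of $\hat\rho$ along the Lasso path is known [18]. We will use the lower bound on its slope that follows from (ii), $f\ge2(1-\rho)\phi(\tau)$ and $\hat\rho\ge2\Phi(\tau)$.

Following [1], set
$$R(\tau)=2\{(1+\tau^2)\Phi(\tau)-\tau\phi(\tau)\},$$
$$A_2=(1-\rho)R+\rho(1+\tau^2),\qquad A_0=2(1-\rho)\Phi+\rho.$$
Then $\tau A_2'=2(A_2-A_0)$ and $A_2''=2A_0$. The critical point is $\alpha_c=\min A_2=A_2(\tau_c)$, and there
$$A_0(\tau_c)=\alpha_c,\qquad 2(1-\rho)\phi(\tau_c)=\alpha_c\tau_c.\tag{7}$$

As $s$ increases, $A$ decreases strictly from $A_2(\tau)$ to $R(\tau)$. Since $R$ is decreasing and $A_2$ is convex, each level set of $A$ is a graph over at most two intervals of $\tau$. On each interval, $\ell$ is strictly increasing. For $0<\alpha<1$, the part of $\{A=\alpha\}$ where $\ell>0$ is a graph $s=s_\alpha(\tau)$ over a half-line $(\tau_*,\infty)$, as follows.

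- If $\alpha<\alpha_c$, there is one interval. At its left end, $s\to\infty$ and $\ell\to R-2\Phi<0$. As $\tau\to\infty$, we have $s^2\to\mathbb E X^2/\alpha$ and $\ell\to\alpha$. So $\tau_*$ is the unique zero of $\ell$.
- If $\alpha\ge\alpha_c$, there are two intervals. At the roots of $A_2=\alpha$, we have $s\to0$ and $\ell\to\tau A_2'/2$. So $\ell<0$ on the first interval, and $\tau_*$ is the larger root.

**Theorem 3 (Number of Steps).** *If $N\to\infty$ and $M/N\to\alpha\in(0,1)$, then*
$$\frac{\mathbb E\,T}{N}\longrightarrow\mathcal T(\alpha)=\int_{\tau_*}^\infty\mathcal J(s_\alpha(\tau),\tau)\,\frac{d\tau}{\tau}<\infty,$$
*where*
$$\mathcal J=\sum_\pm\mathbb E\Big[\phi(\tau\mp m)\,\Big|\tau\pm\frac{mp}{b}+\Omega Z\Big|\Big],\qquad \Omega^2=\frac{\tau^2\hat\rho+p^2/b}{\ell}.\tag{8}$$

**Remark.** Removing the absolute value in (8) gives the net rate $D$. Hence $\mathcal T(\alpha)>\hat\rho(\tau_*+)$. The right side equals $\alpha$ for $\alpha\le\alpha_c$, and equals $A_0(\tau_*)>\rho$ otherwise. At proportional sparsity, the expected number of steps therefore exceeds the number of nonzero entries by an amount of order $N$, even where recovery is perfect.

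By exchangeability, (5) gives
$$\frac{\mathbb E\,T}{N}=\iint J_N\,\frac{ds}{s}\frac{d\tau}{\tau},\qquad J_N=2\sum_\pm\mathbb E[\phi(\tau\mp m_1)\Pi_n(L)W].$$
Write
$$\alpha_N=M/N,\qquad\beta=\sqrt N\,(A-\alpha_N),\qquad d_N=|\alpha_N-\hat\rho|+N^{-1/2}.$$
The following estimates are proved in Appendix B.

**Lemma 4.** *Fix $\tau_0>0$ with $2\Phi(\tau_0)>\alpha$.*

(a) *The contribution of $\tau<\tau_0$ to $\mathbb E\,T/N$ tends to zero.*

(b) *The upper limit, as $N\to\infty$, of the contribution of $\tau>\tau_1$ tends to zero as $\tau_1\to\infty$.*

(c) *Uniformly in $s>0$ and $\tau\in[\tau_0,\tau_1]$,*
$$J_N\lesssim\frac{\sqrt N\,(b+|p|\sqrt b)+b^{3/8}}{(1+\beta^2)\sqrt{d_N}}.\tag{9}$$

*Proof of Theorem 3.* Note that $\tau_*\geq\tau_0$, because $\ell>0$ implies $2\Phi(\tau)\le\hat\rho<\alpha$. By (a) and (b), it suffices to find the limit of the integral over $\tau\in[\tau_0,\tau_1]$.

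*Change of variables.* Where $b\ge N^{-4/5}$, we have $b^{3/8}\le\sqrt N\,b$. Elsewhere, the last term of (9) contributes at most a constant times
$$N^{1/4}\int\min\big(N^{-3/10},\bar b(s)^{3/8}\big)\frac{ds}{s}=O(N^{-1/20}\ln N).$$
After a negligible change of $J_N$ on $\{b<N^{-4/5}\}$, we may therefore drop that term.

Use $\beta$ in place of $s$, so that $ds/s=|d\beta|/(2b\sqrt N)$. The new integrand is $j_N(\tau,\beta)=J_N/(2b\sqrt N)$, set to zero when no $s$ corresponds to $\beta$. Since $|p|\le|\ell|+b$ and $|\ell|\le(1+|\beta|)d_N$,
$$j_N\lesssim\frac{|\alpha_N-\hat\rho|^{-1/2}+(1+|\beta|)^{1/2}(|\ell|/b)^{1/2}}{1+\beta^2}.\tag{10}$$

*Uniform integrability.* Fixing $\beta$ fixes a level curve of $A$. Let $I\subset[\tau_0,\tau_1]$ be a Borel set in its domain. The slope bound in Lemma 2(ii) gives
$$\int_I\big(|\alpha_N-\hat\rho|^{-1/2}+|\ell|^{-1/2}\big)\,d\tau\lesssim|I|^{1/2}.$$

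The curve splits into at most four arcs on which $\ell$ has constant sign. On each of them, $\ell/b=d\ln s/d\ln\tau+O(1)$. Since $\int_0^\infty\bar b^{1/4}\,ds/s<\infty$, it follows that
$$\int_{[\tau_0,\tau_1]} b^{-3/4}|\ell|\,d\tau\lesssim\int_{[\tau_0,\tau_1]}\bar b(s)^{1/4}\,\frac{|\ell|}{b}\,\frac{d\tau}{\tau}\lesssim1.$$
Hölder's inequality now gives
$$\int_I(|\ell|/b)^{1/2}d\tau\le\Big(\int_I b^{-3/4}|\ell|\,d\tau\Big)^{2/3}\Big(\int_I|\ell|^{-1/2}d\tau\Big)^{1/3}\lesssim|I|^{1/6}.$$
By (10), $\int_Ij_N\,d\tau\lesssim|I|^{1/6}(1+|\beta|)^{-3/2}$. We may therefore pass to the limit, using Vitali's theorem in $\tau$ and dominated convergence in $\beta$.

*Pointwise limit.* Fix $\beta$ and $\tau>\tau_*$. The corresponding $s$ tends to $s_\alpha(\tau)$. By the law of large numbers, in probability,
$$\frac nN\to\ell,\qquad \frac{W}{Nb}\to\mathbb E_{Z}\Big|\tau\pm\frac{m_1p}{b}+\Omega Z\Big|.$$
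Since $\hat\rho+\ell=A$, the central limit theorem shows that $(L-n)/\sqrt N$ converges in law to $\beta+G$. Here $G$ is a centered normal variable independent of $m_1$. Stirling's formula then shows that $\sqrt N\,\Pi_n(L)$ converges in law to $\ell^{-1/2}\phi\big((\beta+G)/\sqrt\ell\big)$.

Expectations converge too. On $\{n\ge\ell N/2\}$, the factor $\sqrt N\,\Pi_n$ is bounded and $\phi(\tau\mp m_1)W/N$ is bounded in $L^2$. The complement has exponentially small probability, while $\Pi_n\le1$ and $\phi(\tau\mp m_1)W$ has polynomially bounded moments. Thus
$$j_N\to\mathcal J\cdot\mathbb E\big[\ell^{-1/2}\phi\big((\beta+G)/\sqrt\ell\big)\big].$$
The last factor integrates to one over $\beta$.

For $\tau<\tau_*$, apart from finitely many values, there are two possibilities. Either $j_N=0$ for large $N$, or $\hat\rho$ tends to a limit above $\alpha$. In the second case, $n\ge1$ has exponentially small probability and $j_N\to0$.

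This identifies the limit on $[\tau_0,\tau_1]$. Lemma 4(b) allows $\tau_1\to\infty$ and shows that $\mathcal T(\alpha)$ is finite. ∎

### 4.3 Strong Undersampling

**Corollary 5.** *For fixed $\rho$ and $\pi_0$,*
$$\lim_{\alpha\to0}\frac{\mathcal T(\alpha)}{\alpha}=1+\frac{\Phi(1)}{\phi(1)}=1.6557\ldots$$

*Proof.* Parametrize the curve by $c=\hat\rho/\alpha\in(0,1)$, so that $\mathcal T/\alpha=\int_0^1(\mathcal J/D)\,dc$. Since $2\Phi(\tau)<\alpha$, we have $\tau\to\infty$ uniformly in $c$. The lower bound in (3) then forces $s\gtrsim\alpha^{-1/2}$.

The event $|m|>\alpha^{1/4}$ therefore contributes $O(\alpha^2)$ to $f$, $\hat\rho$, $\mathbb E\,h^2$ and $\mathbb E|m|\phi(\tau\mp m)$. On its complement, the conditional mean of $h^2$ for an active variable is $O(\tau^{-2}+\alpha^{1/2})$. Hence $\alpha-b=o(\alpha)$ uniformly. Using $p^2\le\tau^2\hat\rho(\alpha-b)$ and $|p|\le\ell+b$, we obtain, uniformly in $c$,
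$$\Omega^2\sim\frac{\tau^2c}{1-c},\qquad \frac{|p|}{b}\lesssim1.$$

The Mills ratio gives $f\lesssim\tau\hat\rho$, so $D\gtrsim\tau f$. Splitting at $|m|=2\tau$ gives $\mathbb E|m|\phi(\tau\mp m)\lesssim\tau f$. Therefore $\mathcal J/D\lesssim(1-c)^{-1/2}$.

For fixed $c$, we have $\tau^2=O(\ln(1/\alpha))$. It follows that $f\sim2\phi(\tau)$, $\hat\rho\sim2\Phi(\tau)$ and $D\sim\tau f$. Dominated convergence gives the limit
$$\int_0^1\mathbb E\Big|1+Z\sqrt{\tfrac{c}{1-c}}\Big|\,dc=1+\int_0^\infty\frac{2\phi(1/u)}{1+u^2}\,du=1+\mathbb E\frac1{1+Z^2}=1+\frac{\Phi(1)}{\phi(1)}.$$
The first equality is an integration by parts in $u=\sqrt{c/(1-c)}$. ∎

## 5 Critical Exponents

The quantity $\Omega$ in (8) measures the random speed at which variables cross the threshold. On the critical line it diverges like $(\tau-\tau_c)^{-1/2}$. Moving off the line changes this divergence over a range of $\tau$ of width $|\alpha-\alpha_c|^{1/2}$. These two square roots produce the exponent.

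**Theorem 6 (Cusp at the Transition).** *Suppose that $\pi_0([-t,t])\sim c_0t^{1+\gamma}$ as $t\to0$, with $c_0>0$ and $\gamma>-1$. Put $\nu=2/(1+\gamma)$. As $\alpha\to\alpha_c$ from above $(+)$ or below $(-)$,*
$$\mathcal T(\alpha)=\mathcal T(\alpha_c)-\big(I_\pm+o(1)\big)\,\alpha_c\sqrt{\frac{2\tau_c}{\pi}}\ \Big|\frac{\alpha}{\alpha_c}-1\Big|^{1/4},\tag{11}$$
*where*
$$I_-=\int_0^\infty\Big(\sqrt{1+\nu}-\sqrt{1+\tfrac{\nu r^2}{r^2+1}}\Big)\frac{dr}{\sqrt r},$$
$$I_+=2\sqrt{1+\nu}-\int_1^\infty\Big(\sqrt{1+\tfrac{\nu r^2}{r^2-1}}-\sqrt{1+\nu}\Big)\frac{dr}{\sqrt r}.$$
*Both constants are strictly positive. In particular, $\mathcal T$ has a strict local maximum at $\alpha_c$.*

The proof occupies the next three subsections. Write $\kappa=1+\gamma$, $\delta=\alpha-\alpha_c$ and $t=\tau-\tau_c$.

### 5.1 Expansion near the Critical Point

Let $\psi$ be a smooth even function such that $\psi$ and $\psi'$ have Gaussian decay. Integration by parts gives
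$$\mathbb E[\psi(m);X\ne0]=-\rho\int_0^\infty\psi'(u)\,\pi_0([-su,su])\,du.$$
Taking $\psi(m)=m^2\,\mathbb P(|m+Z|\le\tau)$ shows that $b\sim b_0(\tau)s^\kappa$ as $s\to0$. This holds uniformly near $\tau_c$, with $b_0$ positive and continuous.

Any other average over $X\ne0$ of a function with Gaussian decay is $O(s^\kappa)=O(b)$. This applies to $\hat\rho-A_0$, and to $s\partial_s$ of each of $\hat\rho,\ell,p,b$. By Lemma 2(i),
$$A_2(\tau)-A(s,\tau)=2\int_0^sb\,\frac{ds'}{s'}\sim\nu b.$$
On the curve $A=\alpha$, as $t,\delta\to0$, it follows that $s\to0$ and
$$\begin{aligned}\nu b&\sim A_2(\tau)-\alpha=\alpha_ct^2(1+O(t))-\delta,\\ \ell&=\alpha_c\tau_ct\,(1+O(t))+O(b),\qquad p=\ell+O(b).\end{aligned}\tag{12}$$
Thus $\tau_*-\tau_c\sim\sqrt{\delta/\alpha_c}$ for $\delta>0$, while $\tau_*-\tau_c=O(|\delta|)$ for $\delta<0$.

The nonzero entries contribute $O(b(1+\Omega)+|p|)$ to $\mathcal J$. The zero entries contribute $2(1-\rho)\phi(\tau)\,\mathbb E|\tau+\Omega Z|$. By (7),
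$$\mathcal J=\sqrt{2/\pi}\ \alpha_c\tau_c\,\Omega\,(1+o(1))+O(1).\tag{13}$$

### 5.2 The End of the Path

Put $t=r\sqrt{|\delta|/\alpha_c}$, fix $r_1\ge2$, and consider $r\le r_1$. We treat the curve for $\alpha$ and the curve for $\alpha_c$ together, labeling them by $\iota=\operatorname{sgn}\delta$ and $\iota=0$ respectively. The rescaled endpoint tends to $r_\iota$, where $r_1$ is not to be confused with these limits: we write them as $r^*_{+1}=1$ and $r^*_{0}=r^*_{-1}=0$. For $r>r^*_\iota$, equation (12) gives
$$\Big(\frac{|\delta|}{\alpha_c}\Big)^{1/4}\Omega\to\sqrt{\tau_c}\ \Psi_\iota(r),\qquad \Psi_\iota(r)=\frac1{\sqrt r}\sqrt{1+\frac{\nu r^2}{r^2-\iota}}.$$

To integrate this limit we need a bound at the endpoint. Lemma 2(ii) gives $\ell\gtrsim\tau-\tau_*$. We also have $b\gtrsim|t|(\tau-\tau_*)$. For $\iota\ge0$ this follows from the strong convexity of $A_2$, and for $\iota=-1$ from $b\asymp t^2+|\delta|$. Since $\ell\lesssim|t|+b$,
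$$\Omega^2\lesssim\frac1\ell+\frac\ell b\lesssim\frac1{\tau-\tau_*}.$$
This is an integrable bound for $\Omega$. By (13), the region $r\le r_1$ contributes
$$\alpha_c\sqrt{\frac{2\tau_c}{\pi}}\Big(\frac{|\delta|}{\alpha_c}\Big)^{1/4}\Big(\int_{r^*_\iota}^{r_1}\Psi_\iota\,dr+o(1)\Big).\tag{14}$$

### 5.3 The Rest of the Path

Fix a small $\eta>0$, and suppose $r_1\sqrt{|\delta|/\alpha_c}\le t\le\eta$. On every level curve between $\alpha$ and $\alpha_c$, equation (12) gives
$$b\asymp t^2,\qquad \ell\asymp p\asymp t,\qquad\Omega\asymp t^{-1/2}.$$
Hence $|s\partial_s\Omega|\lesssim\Omega$ and $|s\partial_s(p/b)|\lesssim p/b$. The function $\mathbb E|\mu+\Omega Z|$ is 1-Lipschitz in each of $\mu$ and $\Omega$, and the averages over $X\ne0$ carry a factor $O(b)$. Therefore $|s\partial_s\mathcal J|\lesssim\Omega$.

Since $\partial_\alpha\ln s_\alpha=-1/(2b)$, we obtain $|\partial_\alpha\mathcal J|\lesssim t^{-5/2}$. The contributions of this region to $\mathcal T(\alpha)$ and $\mathcal T(\alpha_c)$ differ by $O(r_1^{-3/2}|\delta|^{1/4})$.

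For $t\ge\eta$, the parameter $s$ stays in a compact subset of $(0,\infty)$, and $b$ and $\ell$ stay bounded below. Changing $\alpha_c$ to $\alpha$ moves $s$ by $O(|\delta|)$. It moves $p/b$ and $\Omega^2$ by at most $|\delta|$ times a polynomial in $\tau$. The weights $\mathbb E[(1+|m|)^3\phi(\tau\mp m)]$ decay faster than any power of $\tau$. So the contributions of this region differ by $O(|\delta|^{1/2})$.

Now subtract the two versions of (14), let $\delta\to0$, and then let $r_1\to\infty$. This gives (11).

The integrand of $I_-$ is positive. For $I_+$, use $1+\nu r^2/(r^2-1)\le(1+\nu)r^2/(r^2-1)$ to obtain
$$I_+\ge\sqrt{1+\nu}\,\Big(2-\int_1^\infty\Big(\frac r{\sqrt{r^2-1}}-1\Big)dr\Big)=\sqrt{1+\nu}.$$
This completes the proof of Theorem 6. ∎

**Table 2.** Critical behavior of Basis Pursuit without noise.

| Quantity | Side | Scaling |
|---|---|---|
| Mean squared error [1] | $\alpha<\alpha_c$ | $(\alpha_c-\alpha)^{2/(1+\gamma)}$ |
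| $\mathcal T(\alpha_c)-\mathcal T(\alpha)$ | $\alpha<\alpha_c$ | $I_-(\gamma)\,(\alpha_c-\alpha)^{1/4}$ |
| $\mathcal T(\alpha_c)-\mathcal T(\alpha)$ | $\alpha>\alpha_c$ | $I_+(\gamma)\,(\alpha-\alpha_c)^{1/4}$ |

## 6 Conclusion and Summary of Results

We have determined the leading term of the expected number of homotopy steps in both phases and on the critical line. It is linear in $N$, and its coefficient has a local peak at the recovery threshold with infinite slope on both sides. Signals with different $\gamma$ have different error exponents but share the running-time exponent $1/4$. The class of the signal appears in the amplitude ratio $I_+/I_-$, which depends only on $\gamma$.

The theorems concern expectations, and in Theorem 6 the limit $N\to\infty$ is taken first. We have not treated the fluctuations of $T$, additive noise, or the Elastic Net. Distributions with a gap are covered by Theorem 3 but not by Theorem 6. Since the transition has width $N^{-1/2}$, we expect the cusp in $\mathbb E\,T/N$ to be rounded to a depth of order $N^{-1/8}$, but we have not proved this.

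## Appendix A: Derivation of the Single Variable Representation

Both sides of (5) vanish for $\mathbf x_0=0$, so assume $\mathbf x_0\neq0$. With $\mathbf u=\hat{\mathbf x}-\mathbf x_0$ and $\mathbf z=(\mathbf y-\mathbf H\hat{\mathbf x})/\vartheta$, the optimality conditions are
$$\mathbf H\mathbf u=-\vartheta\mathbf z,\qquad\mathbf H^T\mathbf z=\mathbf v\in\partial\|\hat{\mathbf x}\|_1.\tag{15}$$
Almost surely $\mathbf y\ne0$. Then $\mathbf z\ne0$ and $\langle\mathbf u,\mathbf v\rangle=-\vartheta\|\mathbf z\|^2<0$.

### Step 1: Knots as zeros of a Gaussian field

Fix a set $S$ of size $k$, signs $\mathbf v_S$, an index $a\notin S$, and $v_a=\pm1$. Set $\mathbf x_{S^c}=0$ and $\mathbf u=\mathbf x-\mathbf x_0$. Let $\mathbf t=(\mathbf x_S,\mathbf v_{S^c\setminus a})$ range over the open set on which $\mathbf x_S$ has signs $\mathbf v_S$, the free $v_j$ lie in $(-1,1)$, and $\langle\mathbf u,\mathbf v\rangle<0$. For $\mathbf z\neq0$, let $\mathbf Q$ be the projection on $\mathbf z^\perp$, and define
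$$\mathcal F(\mathbf t,\mathbf z)=(\mathbf H^T\mathbf z-\mathbf v,\ \mathbf Q\mathbf H\mathbf u).$$
The zeros of $\mathcal F$ are the solutions of (15) on this face, with $\vartheta=-\langle\mathbf u,\mathbf v\rangle/\|\mathbf z\|^2$.

In a local orthonormal frame of $\mathbf z^\perp$, this is a smooth map between spaces of dimension $N+M-1$. At each point it is a surjective affine function of $\mathbf H$. By Sard's theorem, almost surely all its zeros are nondegenerate. For the same reason, there are no zeros on the lower-dimensional faces where two indices satisfy $x_j=0$ and $|v_j|=1$.

To compute the Jacobian, treat $\vartheta$ as a free variable and consider
$$(\mathcal G_1,\mathcal G_2)=(\mathbf H^T\mathbf z-\mathbf v,\ \mathbf H\mathbf u+\vartheta\mathbf z).$$
Eliminating the free $v_j$ and taking a Schur complement gives
$$|\det d\mathcal G|=\vartheta^{M-k-1}\,\big|\det\big([\mathbf H_S,\mathbf H_a]^T[\mathbf H_S,\mathbf z]\big)\big|.$$
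We have the identity $\langle\mathbf z,\mathcal G_2\rangle-\langle\mathbf u,\mathcal G_1\rangle=\vartheta\|\mathbf z\|^2+\langle\mathbf u,\mathbf v\rangle$. At a zero, $(d\mathcal G_1,\mathbf Q\,d\mathcal G_2)=d\mathcal F$ does not involve $d\vartheta$. Hence $|\det d\mathcal G|=\|\mathbf z\|\,|\det d\mathcal F|$.

The determinant vanishes for $k\ge M$, so those faces carry no zeros. For $n=M-k\ge1$,
$$|\det d\mathcal F|=\frac{\vartheta^{n-1}}{\|\mathbf z\|}\det(\mathbf H_S^T\mathbf H_S)\,|\langle\mathbf H_a,\mathbf z_\perp\rangle|,\tag{16}$$
where $\mathbf z_\perp$ is the part of $\mathbf z$ orthogonal to the columns of $\mathbf H_S$.

At a nondegenerate zero, the candidate solution with support $S$ has $dv_a/d\vartheta=-\langle\mathbf H_a,\mathbf z_\perp\rangle/\vartheta\neq0$. It is therefore optimal on exactly one side of $\vartheta$, and the support changes. Conversely, by continuity, every change of support gives a zero. So $T$ is the total number of zeros over all faces.

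We use the Kac–Rice formula [19, Theorem 6.2]. For a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with nondegenerate one-point laws and almost surely nondegenerate zeros, the expected number of zeros is
$$\int p_{\mathcal F}(0)\,\mathbb E\big[|\det d\mathcal F|\ \big|\ \mathcal F=0\big].$$
Put $\tau=\sqrt M/\|\mathbf z\|$ and $\mathbf w=\tau\mathbf v$. The two components of $\mathcal F$ are independent, so
$$p_{\mathcal F}(0)=\Big(\frac{\tau^2}{2\pi}\Big)^{N/2}e^{-\|\mathbf w\|^2/2}\Big(\frac{M}{2\pi\|\mathbf u\|^2}\Big)^{(M-1)/2}.\tag{17}$$

### Step 2: The conditional mean of the Jacobian

For any $s>0$, put $\mathbf h=\mathbf u/s$ and $\mathbf m=\mathbf x_0/s$. Define $L,B,P$ as in Table 1, with $S$ as the active set. Rotate $\mathbf z$ onto the first axis $\mathbf e_1$. Given $\mathcal F=0$, the first row of $\sqrt M\,\mathbf H$ is $\mathbf w^T$. The other rows are iid $\mathcal N(0,\mathbf I-\mathbf h\mathbf h^T/\|\mathbf h\|^2)$.

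Assume first that $k\ge1$ and $B>0$. Let $\mathbf G$ be the lower $(M-1)\times k$ block of $\sqrt M\,\mathbf H_S$. Its row covariance $\boldsymbol\Sigma$ satisfies
$$\det\boldsymbol\Sigma=\frac{B}{\|\mathbf h\|^2},\qquad\Lambda:=\mathbf w_S^T\boldsymbol\Sigma^{-1}\mathbf w_S=k\tau^2+\frac{P^2}{B}.$$
Apply Gram–Schmidt to $\mathbf G\boldsymbol\Sigma^{-1/2}$, taking the direction $\boldsymbol\Sigma^{-1/2}\mathbf w_S$ last. This gives independent variables $Y\sim\chi_n^2$ and $Y'$, with $\mathbb E\,Y'=(M-1)!/n!$, such that
$$\det(\mathbf G^T\mathbf G)=YY'\det\boldsymbol\Sigma,\qquad\mathbf w_S^T(\mathbf G^T\mathbf G)^{-1}\mathbf w_S=\Lambda/Y.$$
The rank-one update formulas then give
$$\det(M\mathbf H_S^T\mathbf H_S)=\frac{B}{\|\mathbf h\|^2}\,Y'(Y+\Lambda),\qquad\omega:=\frac{\|\mathbf z_\perp\|^2}{\|\mathbf z\|^2}=\frac{Y}{Y+\Lambda}.$$

Gaussian regression of column $a$ on $\mathbf G$ gives
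$$\sqrt M\,\mathbf H_a=\frac{m_a}{B}\sqrt M\,\mathbf H_S\mathbf h_S+\Big(w_a+\frac{m_aP}{B}\Big)\mathbf e_1+\mathbf r.$$
Here $\mathbf r$ is independent of $\mathbf G$, and is isotropic Gaussian on $\mathbf e_1^\perp$ with variance $1-m_a^2/B$. Consequently,
$$\tau\langle\mathbf H_a,\mathbf z_\perp\rangle=\omega\Big(w_a+\frac{m_aP}{B}\Big)+Z'\sqrt{(1-m_a^2/B)\,\omega(1-\omega)}.$$
Multiplying by the determinant and comparing with (4),
$$\mathbb E\big[\det(\mathbf H_S^T\mathbf H_S)\,|\langle\mathbf H_a,\mathbf z_\perp\rangle|\ \big|\ \mathcal F=0\big]=\frac{(M-1)!}{M^k\,(n-1)!}\,\frac{W}{\tau\|\mathbf h\|^2}.\tag{18}$$
If $k=0$, both sides equal one. If $B=0$, then $\mathbf z$ lies in the range of $\mathbf H_S$ and both sides vanish.

### Step 3: Gaussian coordinates

The product of (16)–(18) does not depend on $s$. Multiply it by
$$1=\frac{1}{2^{(M-1)/2}\,\Gamma(\frac{M+1}2)}\int_0^\infty\|\mathbf h\|^{M+1}e^{-\|\mathbf h\|^2/2}\,\frac{ds}{s}.\tag{19}$$
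At fixed $(s,\tau)$, change variables from $\mathbf t$ to $\xi_j=x_j/s+w_j$, for $j\ne a$. As $S$ and its signs vary, these variables cover $\mathbb R^{N-1}$ up to a null set. They satisfy (2) with $Z_j=h_j+w_j$. After integrating over the direction of $\mathbf z$, we have
$$d\mathbf t=s^k\tau^{k+1-N}d\boldsymbol\xi,\qquad d\mathbf z=|\mathbb S^{M-1}|\,\|\mathbf z\|^M\frac{d\tau}{\tau},\qquad\vartheta=\frac{s\tau L}{M}.$$
Moreover, with $Z_a=\pm\tau-m_a$,
$$(2\pi)^{-N/2}e^{-(\|\mathbf h\|^2+\|\mathbf w\|^2)/2}=e^{-L}\prod_j\phi(Z_j).$$
All powers of $s$, $\tau$, $M$ and $\|\mathbf h\|$ cancel, apart from the measure $ds\,d\tau/(s\tau)$. By the duplication formula, the remaining constant is
$$\frac{|\mathbb S^{M-1}|\,(M-1)!}{(2\pi)^{(M-1)/2}\,2^{(M-1)/2}\,\Gamma(\frac{M+1}2)}=2.$$
This proves (5). Under the probability measure in (19), $\|\mathbf h\|^2$ has the law $\chi^2_{M+1}$, which proves the statement about (6). ∎

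## Appendix B: Estimates for the Thermodynamic Limit

We prove Lemma 4. Write $m=m_1$, $L=L'\pm\tau m$ and $B=B'+m^2$, where primes denote sums over $j\ge2$. From (4), $|P|\le\tau\sqrt k\,\|\mathbf h\|$ and $|m|\le\sqrt B\le\|\mathbf h\|$, we have
$$W\le\tau B+|mP|+\tau B\sqrt{k/n}+|P|\sqrt{B/n}\le4\tau\sqrt N\,\|\mathbf h\|\sqrt B.\tag{20}$$
Lemma 2(iii) gives
$$\mathbb E[\phi(\tau\mp m)B]\lesssim N(1+\tau)^{2+\kappa}\,\bar b(s).\tag{21}$$

### (a) Small thresholds

For $\tau<\tau_0$, each unpinned variable is active with probability at least $2\Phi(\tau_0)>\alpha$. Thus $\mathbb P(n\ge1)\le e^{-cN}$. Since $\Pi_n\le1$, Hölder's inequality with (20) and (21) gives
$$J_N\lesssim\tau N^{3/2}e^{-cN/4}\,\bar b(s)^{1/2}.$$
Its integral over this region tends to zero.

### (b) Large thresholds

Insert (6), whose denominator is bounded below. Choose $t_0>0$ with $\mathbb P(|X|>t_0,|Z|\le1)>0$. By (3), there is $s_0>0$ such that, for all sufficiently large $\tau_1$, the following holds outside an event of exponentially small probability:
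$$\|\mathbf h\|^2>2M\quad\text{for all }s\le s_0,\ \tau\ge\tau_1.$$

For $s\ge s_0$ and $\tau\ge\tau_1$, put $U_j=|Z_j|+|x_{0j}|/s_0$. An active variable has $U_j>\tau_1$ and $|h_j|\le U_j$. If $\tau_1$ is large, then
$$\sum_{j\ge2}(1+U_j^2)\mathbf 1\{U_j>\tau_1\}\le M/2$$
outside an event whose probability is smaller than every power of $1/N$. Call the union of the two exceptional events *bad*.

Off the bad event, the restriction in (6) implies $s\ge s_0$, $n\ge M/2$ and $B\ge M/2$. Hence $\Pi_n\lesssim N^{-1/2}$ and $W\lesssim\tau(1+|m|)B$. For every realization we have $s\partial_s\|\mathbf h\|^2=-2B$, so
$$\int2B\,\mathbf 1\{M\le\|\mathbf h\|^2\le M+\sqrt M\}\,\frac{ds}{s}\le\sqrt M.$$
With $\mu=|X|/s_0$, the contribution is therefore at most a constant times
$$\int_{\tau_1}^\infty\mathbb E\big[(1+\mu)\,\phi((\tau-\mu)_+)\big]\,d\tau.$$
The constant does not depend on $\tau_1$, and the integral tends to zero as $\tau_1\to\infty$.

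On the bad event, (6) still gives $|m|\le\|\mathbf h\|\le\sqrt{2M}$. Thus $\phi(\tau\mp m)\le\phi((\tau-\sqrt{2M})_+)$. By (20), (21) and Cauchy–Schwarz, the contribution is at most a power of $N$ times $\mathbb P(\text{bad})^{1/2}$, which tends to zero.

### (c) Intermediate thresholds

Condition on $m$. Put
$$\mathbf V=(k,L',P),\qquad\Theta=1+\|\mathbf V-\mathbb E\mathbf V\|^2/N.$$
Since $|h|\le|Z|+\tau_1$, all moments of $\Theta$ are bounded uniformly in $s$, $\tau$ and $N$. Define
$$\widetilde\Pi_i(u)=\Pi_i(u)\Big(1+\frac{(u-i)^2}{N}\Big),\qquad K=B'+m^2+N\big(|p|+N^{-1/2}\big)\big(\sqrt{B'/N}+|m|\big).$$
For $1\le i\le M$, the function $\widetilde\Pi_i$ has integral at most 2 and is bounded by a power of $N$. We claim that
$$\mathbb E\big[\mathbf 1\{n=i\}\,\widetilde\Pi_i(L)\,\Theta^3K\ \big|\ m\big]\lesssim N^{-1}\,\mathbb E[K^2\mid m]^{1/2}.\tag{22}$$

Split the indices $j\ge2$ into two halves. Then $\Theta^3\lesssim\Theta_1^3+\Theta_2^3$, where each $\Theta_i$ is defined from one half only. For the first term, integrate over those $Z_j$ in the second half for which $x_{0j}=0$. They affect neither $\Theta_1$ nor $K$. Except with exponentially small probability, there are at least $cN$ of them.

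Their contribution $k_0$ to $k$ is binomial. Given $k_0\ge1$, their contribution $L_0$ to $L$ is a sum of $k_0$ iid log-concave variables, each with variance bounded below. Its density is therefore $O(k_0^{-1/2})$. Thus $(k_0,L_0)$ has joint density $O(1/N)$, apart from an exponentially small atom at $k_0=0$. Integrating $\widetilde\Pi_i$ and applying Cauchy–Schwarz proves (22) for this term. The second term is symmetric.

Let $\bar n=N(\alpha_N-\hat\rho)$. On $\{n=i\}$, the identity $A=\hat\rho+\ell$ and (20) give
$$1+\frac{(i-\bar n)^2}{N}\lesssim\Theta,\qquad 1+\beta^2\lesssim(1+m^2)\,\Theta\Big(1+\frac{(L-i)^2}{N}\Big),\qquad W\lesssim\sqrt{\frac Ni}\ \Theta^{1/2}K.$$
Splitting the following sum at $i=(|\bar n|+\sqrt N)/4$ shows that
$$\sum_{i\ge1}\frac{\sqrt{N/i}}{1+(i-\bar n)^2/N}\lesssim\sqrt{N/d_N}.$$
Combining these bounds with (22),
$$\mathbb E[\Pi_n(L)W\mid m]\lesssim\frac{(1+m^2)\,\mathbb E[K^2\mid m]^{1/2}}{(1+\beta^2)\sqrt{Nd_N}}.\tag{23}$$

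Hölder's inequality gives $\mathbb E[h^4;\text{inactive}]\lesssim b^{3/4}$. Hence
$$\mathbb E[K^2\mid m]^{1/2}\lesssim Nb+\sqrt N\,b^{3/8}+m^2+N\big(|p|+N^{-1/2}\big)\big(\sqrt b+|m|\big).$$
Finally, for $\tau\in[\tau_0,\tau_1]$,
$$\phi(\tau\mp m)^2(1+m^2)^4\lesssim e^{-\frac34(\tau-|m|)^2}\lesssim\mathbb P(|m+Z|\le\tau\mid m).$$
By Cauchy–Schwarz,
$$\mathbb E\big[\phi(\tau\mp m)(1+m^2)(|m|+m^2)\big]\lesssim\sqrt b.$$
Averaging (23) over $m$ with weight $\phi(\tau\mp m)$ now gives (9). ∎
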